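\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\begin{document}

\begin{frontmatter}

\title{Convergence of an Explicit Ramshaw-Mesina Iteration for the Steady Navier-Stokes Equations without Small Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ramshaw-Mesina pressure update can be paired with a second order Richardson step for the velocity. For the steady Navier-Stokes equations this gives the fully explicit iteration
\[
\left\{
\begin{array}{ll}
Step\ 1: & u^{n+1}=u^{n}+\gamma(u^{n}-u^{n-1})-\rho\,(-\nu\triangle u^{n}+N(u^{n})+\nabla p^{n}-f),\\
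Step\ 2: & p^{n+1}-p^{n}+\beta\nabla\cdot(u^{n+1}-u^{n})+\alpha^{2}\nabla\cdot u^{n+1}=0,
\end{array}
\right.
\]
where $N$ is the convection term, truncated above the speed of the solution sought. We consider inf-sup stable finite elements on quasi-uniform meshes of small width $h$, and solutions whose discrete approximations converge and are bounded in $L^\infty\cap W^{1,3}$. At any Reynolds number, suitable parameters give convergence to every such linearly stable solution in $O(h^{-1}\log(1/\mathrm{tol}))$ steps. This holds from a mesh independent neighborhood, and from good approximations of any given velocity that the time dependent flow carries to the solution with bounded speed. With twice as many unknowns, the same count holds locally for every such nonsingular solution, stable or not. No local iteration improves on the order $h^{-1}$. For $\gamma=0$ and the Stokes problem, the worst-case summed error is at least of order $h^{-2}$ for all $\alpha>0$, $\beta\geq0$.
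\end{abstract}

\end{frontmatter}

\section{Introduction}

Ramshaw and Mesina \cite{RM91} relaxed incompressibility to $p_{t}+\beta\nabla\cdot u_{t}+\alpha^{2}\nabla\cdot u=0$ and reported large gains in explicit computations. \c{C}{\i}b{\i}k and Layton \cite{CL24} used this relation as the pressure update of the Uzawa iteration. They proved convergence for the Stokes problem, but their test showed no gain. They proposed a Richardson step for the velocity as the next case to study. We take up this proposal for the steady Navier-Stokes equations
\begin{equation}\label{NSE}
-\nu\triangle u+u\cdot\nabla u+\nabla p=f,\quad\nabla\cdot u=0\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=u_b .
\end{equation}
Given $p^0$ and $u^{-1}=u^0$, the iteration is
\begin{equation}\label{iter}
\left\{
\begin{array}{ll}
Step\ 1: & u^{n+1}=u^{n}+\gamma(u^{n}-u^{n-1})-\rho\,(-\nu\triangle u^{n}+N(u^{n})+\nabla p^{n}-f),\\[2mm]
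Step\ 2: & p^{n+1}-p^{n}+\beta\nabla\cdot(u^{n+1}-u^{n})+\alpha^{2}\nabla\cdot u^{n+1}=0.
\end{array}
\right.
\end{equation}
Here $N(u)=\chi(u)\cdot\nabla u+\frac12(\nabla\cdot u)\chi(u)$, and $\chi$ is the nearest point projection onto the ball of radius $M$, where $M$ exceeds the speed of the solution sought. With lumped mass matrices, a step costs one residual evaluation and involves no linear solve. We write the parameters as
\begin{equation}\label{param}
\gamma=\frac{2\eps-\tau}{2\eps+\tau},\qquad\rho=\frac{2\tau^{2}}{2\eps+\tau},\qquad\alpha^{2}=\kappa\tau\beta .
\end{equation}
Then (\ref{iter}) is a discretization, with time step $\tau$, of
\[
\eps u_{tt}+u_{t}-\nu\triangle u+N(u)+\nabla p=f,\qquad p_{t}+\beta\left(\nabla\cdot u_{t}+\kappa\nabla\cdot u\right)=0 .
\]
The term $\eps u_{tt}$ allows $\tau$ of order $h$. For large $\beta$, the second equation damps the divergence at the rate $\kappa$.

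Section 2 proves convergence in $O(h^{-1}\log(1/\mathrm{tol}))$ steps to any linearly stable solution with mild regularity, when $\eps$ is small and $\beta$ is large. Neither parameter depends on $h$, and the data need not be small. Convergence holds near the solution, and also from velocities that the flow itself carries to the solution with speed at most $M$. Section 3 doubles the unknowns and obtains the local result for every nonsingular solution with the same regularity. Section 4 gives two lower bounds. The order $h^{-1}$ is optimal among local iterations, and the first order step proposed in \cite{CL24} cannot reach it for any $\beta\ge0$.

\textbf{Some related work}. The relaxation of \cite{RM91} was applied to steady flows in \cite{RM90}, and its implicit time discretization was analyzed in \cite{CSL24}. The convergence proofs known to us for Uzawa and Arrow-Hurwicz iterations for (\ref{NSE}) use an elliptic solve in each step. They also need small data \cite{T77,CHS17,GRVZ,EAT26} or measurements of the solution \cite{FFR26}. For the continuous system with $\eps=\beta=0$, Kagei, Nishida and Teramoto \cite{KNT18} proved that a stable solution stays stable at small Mach number, under an additional energy condition.

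The second order Richardson method goes back to Frankel \cite{F50}. Related hyperbolic relaxations are used to obtain $O(h^{-1})$ iteration counts in practice, supported by analysis of linear model problems \cite{N07,R22}. Hyperbolic approximations of the time dependent equations are studied in \cite{BNP04,HRYZ}. The multiplier $u+2\eps u_t$ used below is standard for such equations, as is the use of a modified mass matrix for leapfrog schemes. The combination $\nabla\cdot u_t+\kappa\nabla\cdot u$ is Baumgarte's constraint stabilization \cite{B72}. Section 3 uses the idea of least squares and adjoint descent methods \cite{BPGPP,F16}. Methods with inner solves, multigrid in particular, can match or beat the operation counts found here. Our results concern one explicit loop with constant coefficients.

\section{Proof of convergence}

We first fix the framework. Let $\Omega\subset\mathbb{R}^{d}$, $d=2,3$, be a bounded Lipschitz polytope and $f\in H^{-1}(\Omega)^d$. The $L^{2}$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $V$ is the space of divergence free fields in $H_{0}^{1}(\Omega)^{d}$. Let $X_{h}\subset H_{0}^{1}(\Omega)^{d}$ and $Q_{h}\subset L^2(\Omega)$ be the finite element spaces. Each carries a lumped inner product $\ip{\cdot}{\cdot}$ with norm $|\cdot|$, and pressures are normalized by $\ip{q}{1}=0$. With constants independent of $h$, we assume:
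\begin{enumerate}
\item[(F1)] $\sup_{v\in X_h}(\nabla\cdot v,q)/\|\nabla v\|\geq c|q|$ for $q\in Q_h$.
\item[(F2)] $\|\nabla v\|\leq Ch^{-1}\|v\|$ for $v\in X_h$.
\item[(F3)] The norms $|\cdot|$ and $\|\cdot\|$ are equivalent on $X_h$ and on $Q_h$, and $|\ip{v}{w}-(v,w)|\leq Ch\|\nabla v\|\|\nabla w\|$ for $v,w\in X_h$.
\item[(F4)] As $h\to0$, every element of $H_0^1(\Omega)^d$ is a limit of elements of $X_h$, and every element of $L^2(\Omega)$ is a limit of elements of $Q_h+\mathbb{R}$.
\end{enumerate}
These hold for the usual inf-sup stable Lagrange pairs, such as Taylor-Hood, on quasi-uniform meshes. For $\ip{\cdot}{\cdot}$ one may take a nodal quadrature rule with fixed positive weights that is exact for constants. The mass matrices are then diagonal.

Put $a(u,v)=\nu(\nabla u,\nabla v)$ and $\Gamma(w,\nabla u)=w\cdot\nabla u+\frac12(\nabla\cdot u)w$. Define $Au,F(u)\in X_h$ and $Bu\in Q_h$ by
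\begin{gather*}
\ip{Au}{v}=a(u,v),\qquad\ip{Bu}{q}=-(\nabla\cdot u,q),\\
\ip{F(u)}{v}=a(u,v)+(\Gamma(\chi(u),\nabla u),v)-(f,v).
\end{gather*}
Let $B^{\ast}:Q_h\to X_h$ be the adjoint of $B$ for the lumped inner products. Then (\ref{iter}) reads
\begin{equation}\label{op}
\left\{
\begin{array}{l}
u^{n+1}=u^{n}+\gamma(u^{n}-u^{n-1})-\rho\,(F(u^{n})+B^{\ast}p^{n}),\\
p^{n+1}-p^{n}-\beta B(u^{n+1}-u^{n})-\alpha^{2}Bu^{n+1}=0 .
\end{array}
\right.
\end{equation}
The step size is restricted by the following conditions, the second being an inequality between symmetric operators on $X_h$:
\begin{equation}\label{cfl}
0<\tau\leq\eps,\qquad2\tau^{2}(A+\beta B^{\ast}B)\leq\eps I .
\end{equation}
By (F2), for $\beta\geq1$ this allows $\tau=\min\{\eps,\,ch\sqrt{\eps/\beta}\}$.

Let $(U_{h},P_{h})$ be a solution of the discrete problem, $F(U_h)+B^*P_h=0$ and $BU_h=0$, whose boundary values have zero flux. Suppose that
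\begin{equation}\label{Uh}
\|U_{h}\|_{L^{\infty}}\leq M_{0}<M,\qquad\|\nabla U_{h}\|_{L^{3}}\leq M_{1}.
\end{equation}
Thus $U_h$ also solves the untruncated problem. The iterates have the same boundary values as $U_{h}$. We write $e^{n}=u^{n}-U_{h}\in X_h$ and $\pi^{n}=p^{n}-P_{h}$, and measure the initial error by
\[
\Theta=\|\nabla e^{0}\|^{2}+\beta|Be^{0}|^{2}+\beta^{-1}|\pi^{0}|^{2}.
\]

Stability of $U_h$ enters through one number. Let $V_{h}=X_h\cap\ker B$ and $\|v\|_A^2=a(v,v)$. Put
\[
j_h(v,\varphi)=(\Gamma(U_{h},\nabla v)+\Gamma(v,\nabla U_{h}),\varphi),
\]
and define $L_{h}:V_{h}\to V_{h}$ by $\ip{L_{h}v}{\varphi}=a(v,\varphi)+j_h(v,\varphi)$. Let $\|z\|_{\ast}=\sup_{v\in V_h}|\ip{z}{v}|/\|v\|_A$. For $\sigma>0$, let $K_{h}(\sigma)\in[1,\infty]$ be the least $K\geq1$ such that
\begin{equation}\label{K}
\int_{0}^{\infty}e^{2\sigma t}\,|e^{-tL_{h}}z|^{2}\,dt\leq K\|z\|_{\ast}^{2}\qquad\text{for all }z\in V_{h}.
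\end{equation}
It is finite exactly when all eigenvalues of $-L_h$ have real part below $-\sigma$. The first theorem holds on any single mesh.

\begin{theorem}\label{T1}
Assume (F1)--(F3) and (\ref{Uh}), and fix $\kappa>0$. There are $c,C>0$, depending only on $\Omega,\nu,\kappa,M,M_{0},M_{1}$ and the constants in (F1)--(F3), with the following property. Let $0<\sigma\leq\kappa/10$ and $K=K_{h}(\sigma)<\infty$. If (\ref{param}) and (\ref{cfl}) hold and
\[
\eps\leq cK^{-2},\qquad\beta\geq CK^{2},\qquad\Theta\leq cK^{-3},
\]
then the iterates of (\ref{op}) satisfy, for all $n\ge0$,
\begin{equation}\label{rate}
\|\nabla e^{n}\|^{2}+\beta^{-1}|\pi^{n}|^{2}\leq CK\eps^{-1}(1+2\sigma\tau)^{-n}\,\Theta .
\end{equation}
\end{theorem}

With the extreme choices of $\eps,\beta,\tau$, the step $\tau$ is of order $hK^{-2}$. The bound (\ref{rate}) is then halved every $O(K^{2}\sigma^{-1}h^{-1})$ steps.

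Now let $h\to0$, and let $U$ solve (\ref{NSE}). Call $\lambda\in\mathbb{C}$ an \emph{eigenvalue at $U$} if some complex $0\neq v\in V$ satisfies
\begin{equation}\label{eig}
\lambda(v,\varphi)+a(v,\varphi)+(\Gamma(U,\nabla v)+\Gamma(v,\nabla U),\varphi)=0\qquad\text{for all }\varphi\in V .
\end{equation}
The solution is \emph{nonsingular} if $0$ is not an eigenvalue. It is \emph{stable with gap} $\sigma_0>0$ if all eigenvalues have $\operatorname{Re}\lambda\leq-\sigma_{0}$. We assume:
\begin{enumerate}
\item[(U)] There are discrete solutions $U_h\to U$ in $H^1$ that satisfy (\ref{Uh}) with $M_0,M_1$ independent of $h$.
\end{enumerate}
This is a mild regularity assumption. Suppose, for instance, that $u_b=0$, that $U$ is nonsingular, and that the solution lies in $H^{1+\theta}\times H^{\theta}$ with $\frac12<\theta\leq1$. For the pairs mentioned above, the Brezzi-Rappaz-Raviart theory gives discrete solutions with $\|\nabla(U-U_h)\|\leq Ch^{\theta}$ \cite[Ch.~IV]{GR86}. Inverse inequalities then give (\ref{Uh}) for any $M>\|U\|_{L^\infty}$ and small $h$.

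We say that the flow \emph{carries $u_0$ to $U$} if the time dependent Navier-Stokes equations with data $f,u_b,u_0$ have a solution $u(t)$ with
\begin{gather*}
u-U\in C([0,\infty);L^2)\cap L^{4}_{\mathrm{loc}}([0,\infty);V),\\
\|u(t)\|_{L^{\infty}}\leq M\ \text{ for all }t,\qquad\|u(t)-U\|\to0\ \text{ as }t\to\infty .
\end{gather*}

\begin{theorem}\label{T2}
Assume (F1)--(F4) and (U). Let $U$ be stable with gap $\sigma_{0}$, and let $0<\sigma<\sigma_{0}$ and $\sigma\leq\kappa/10$.
\begin{enumerate}
\item[(a)] $K_{h}(\sigma)$ is bounded for small $h$. Hence Theorem \ref{T1} applies with $\eps$, $\beta$ and the bound on $\Theta$ independent of $h$.
\item[(b)] Let the flow carry $u_{0}$ to $U$, and let $\Theta_{0}>0$. There are positive $\eps_{0},\beta_{0},h_{0},\delta,C_1$ with the following property. If (\ref{param}) and (\ref{cfl}) hold and
\[
\eps\leq\eps_{0},\quad\beta\geq\beta_{0},\quad h\leq h_{0},\quad\|u^{0}-u_{0}\|\leq\delta,\quad\Theta\leq\Theta_{0},
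\]
then (\ref{rate}) holds with $C_1$ in place of $CK$.
\end{enumerate}
\end{theorem}

In (b) the initial error can be large. One may take $p^0=0$ and any approximations $u^0$ that converge to $u_0$ in $H^1$. Then $|Bu^0|\to0$ and $|P_h|$ is bounded by (F1), so $\Theta$ has a bound independent of $\beta\ge1$ once $h$ is small in terms of $\beta$.

On quasi-uniform meshes, $\|e^n\|_{L^\infty}\leq Ch^{-1/2}\|\nabla e^n\|$. So the truncation is eventually inactive. In Theorem \ref{T1} it never acts if, in addition, $\Theta\leq c\eps h/K$.

\medskip
\textbf{What the proofs use}. The proofs of Theorem \ref{T1} and Theorem \ref{T2}(a) apply equally to a pair of velocity fields, each with its own viscosity in $(0,2\nu]$ and its own pressure. They use only that $\Gamma$ is bilinear, and that $\chi$ is bounded, Lipschitz, and equal to the identity within a fixed distance of the values of $U_h$. Section 3 relies on this.

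Below, $c$ and $C$ have the dependence stated in Theorem \ref{T1}. By (F1), $B$ has a linear right inverse $R:Q_{h}\to X_{h}$ with $\|Rq\|_{A}\leq C|q|$. By (\ref{Uh}), the embedding $H^1\subset L^6$ and an integration by parts,
\begin{equation}\label{jh}
|j_h(v,\varphi)|\leq C\min\{\|v\|_A|\varphi|,\ |v|\,\|\varphi\|_A\}\qquad\text{for }v,\varphi\in X_h .
\end{equation}

\medskip
\textbf{The error equations}. By (\ref{param}), Step 1 gives
\[
\eps\frac{e^{n+1}-2e^{n}+e^{n-1}}{\tau^{2}}+\frac{e^{n+1}-e^{n-1}}{2\tau}+Ae^{n}+B^{\ast}\pi^{n}=g^{n},
\]
where
\begin{equation}\label{g}
\ip{g^{n}}{\varphi}=-\big(\Gamma(\chi(U_{h}+e^{n}),\nabla e^{n})+\Gamma(\chi(U_{h}+e^{n})-U_{h},\nabla U_{h}),\varphi\big).
\end{equation}
Since $\chi$ is bounded and Lipschitz, (\ref{Uh}) gives
\begin{equation}\label{gb}
|g^{n}|\leq C\|e^{n}\|_{A},
\end{equation}
whatever the size of $e^n$.

Put $q^{n}=\pi^{n}-\beta Be^{n}$. Step 2 says that $q^{n}-q^{n-1}=\alpha^{2}Be^{n}$, and we define $q^{-1}$ by this relation. Set
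\[
b=\beta+\frac{\alpha^{2}}{2},\qquad k=\frac{\alpha^{2}}{\tau b},\qquad A_{b}=A+bB^{\ast}B,\qquad\|v\|_{b}^{2}=\ip{A_{b}v}{v}.
\]
We always take $\eps$ so small that $\kappa\tau\leq\frac12$. Then $\beta\leq b\leq2\beta$ and $\frac45\kappa\leq k\leq\kappa$, and (\ref{cfl}) gives $\tau^{2}A_{b}\leq\eps I$. The state of the iteration is $\xi^n=(m^n,s^n,r^n)$, where
\[
m^{n}=\frac{e^{n}+e^{n-1}}{2},\qquad s^{n}=\frac{e^{n}-e^{n-1}}{\tau},\qquad r^{n}=\frac1b\Big(q^{n-1}+\frac{\alpha^{2}\tau}{4}Bs^{n}\Big).
\]
For any sequence $x^n$ write $\bar{x}=(x^{n+1}+x^{n})/2$ and $x'=(x^{n+1}-x^{n})/\tau$. The product rule $\ip{x}{z}'=\ip{x'}{\bar z}+\ip{\bar x}{z'}$ holds exactly. From the definitions,
\[
e^{n}=\bar{m}-\frac{\tau^{2}}{4}s',\qquad\pi^{n}=b\bar{r}+bBe^{n}-\frac{kb\tau^{2}}{4}B\bar{s}.
\]
Substitution turns the error equations into the midpoint rule
\begin{equation}\label{mid}
y'+A_{b}\bar{m}+bB^{\ast}\bar{r}=g^{n},\qquad m'=\bar{s},\qquad r'=kB\bar{m},
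\end{equation}
where
\[
y=\cM s+\cC m,\qquad\cM=\eps I-\frac{\tau^{2}}{4}A_{b},\qquad\cC=I-\frac{kb\tau^{2}}{4}B^{\ast}B .
\]
The operators $\cM$ and $\cC$ are symmetric, with $\frac34\eps I\leq\cM\leq\eps I$ and $(1-\frac14k\eps)I\leq\cC\leq I$. Define
\begin{align*}
E(\xi)&=|m|^{2}+\eps^{2}|s|^{2}+\eps\|m\|_{b}^{2}+\frac{b}{k}|r|^{2},\\
\cH(\xi)&=\frac12\ip{\cC m}{m}+\ip{\cM s}{m}+\eps\ip{\cM s}{s}+\eps\|m\|_{b}^{2}+\frac{b}{k}|r|^{2}\\
&\qquad+2\eps b\ip{r}{Bm}+\ip{y}{Rr}.
\end{align*}
Write $\cH^n=\cH(\xi^n)$ and $\eta=\eps^{1/2}+b^{-1/2}$. The dissipation in step $n$ is
\[
D=D^n=\eps|\bar{s}|^{2}+\|\bar{m}\|_{b}^{2}+b|\bar{r}|^{2}.
\]

\begin{lemma}\label{L}
There is $\eta_0>0$ such that, if $\eta\le\eta_0$ and (\ref{cfl}) holds, then $cE\leq\cH\leq CE$ and every solution of the error equations satisfies
\begin{gather}
\|e^{n}\|_{b}^{2}\leq CD,\qquad|e^{n}-\bar{m}|^2+|y^{n}-\bar{m}|^2+|y^{n+1}-\bar{m}|^2\leq C\eps D,\label{close}\\
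\cH'+\frac{\kappa}{5}\cH^{n+1}+\frac14D\leq C_{0}|\bar{m}|^{2},\label{energy}\\
\cH^{n+1}\leq(1+C\tau)\cH^{n}.\label{growth}
\end{gather}
The constants $\eta_0,C_0$ have the same dependence as $c,C$.
\end{lemma}

\begin{proof}
By Young's inequality, $|\ip{\cM s}{m}|\leq\frac34\eps\ip{\cM s}{s}+\frac13|m|^{2}$. The last two terms of $\cH$ are at most $C\eta E$ in modulus. So for small $\eta$,
\begin{equation}\label{equiv}
cE\leq\cH\leq C\big(|m|^{2}+\eps^{2}|s|^{2}+\eps\|m\|_{b}^{2}\big)+\frac{5b}{4k}|r|^{2}.
\end{equation}

Next we bound the increments. From $\tau^2A_b\leq\eps I$ we get $\tau|A_{b}\bar{m}|\leq\eps^{1/2}\|\bar{m}\|_{b}$ and $\tau b|B^{\ast}\bar{r}|\leq(\eps b)^{1/2}|\bar{r}|$. Since $\cM s'=g^n-\cC\bar s-A_b\bar m-bB^*\bar r$ and $\tau\leq\eps$, (\ref{gb}) gives
\[
\eps^{1/2}\tau|s'|\leq CD^{1/2}+C\eps^{1/2}\|e^{n}\|_{A}.
\]
Also $\|e^{n}\|_{b}\leq\|\bar{m}\|_{b}+\frac14\eps^{1/2}\tau|s'|$. For small $\eps$ these two bounds combine to
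\[
\eps\tau^{2}|s'|^{2}+\|e^{n}\|_{b}^{2}\leq CD .
\]
With $m'=\bar s$ and $r'=kB\bar m$ it follows that
\begin{equation}\label{inc}
E(\tau\xi')\leq C\eps D .
\end{equation}
Now $e^n-\bar m=-\tau^2s'/4$, and $y-m=\cM s+(\cC-I)m$. The states $\xi^{n}$ and $\xi^{n+1}$ equal $\bar\xi\mp\tau\xi'/2$, and $|\bar m|^2\leq CD$. This proves (\ref{close}).

Test the first equation of (\ref{mid}) with $\bar{m}+2\eps\bar{s}+R\bar{r}$. The terms that are not immediate from the product rule are
\begin{align*}
\ip{\cM s'}{\bar m}&=\ip{\cM s}{m}'-\ip{\cM\bar s}{\bar s},\\
b\ip{B^*\bar r}{\bar m}&=\frac{b}{2k}(|r|^2)',\\
2\eps b\ip{B^*\bar r}{\bar s}&=2\eps b\ip{r}{Bm}'-2\eps kb|B\bar m|^2,\\
\ip{y'}{R\bar r}&=\ip{y}{Rr}'-k\ip{\bar y}{RB\bar m},\\
\ip{A_b\bar m+bB^*\bar r}{R\bar r}&=a(\bar m,R\bar r)+\frac{b}{2k}(|r|^2)'+b|\bar r|^2 .
\end{align*}
The result is
\begin{multline*}
\cH'+\left\{2\eps\ip{\cC\bar{s}}{\bar{s}}-\ip{\cM\bar{s}}{\bar{s}}+\|\bar{m}\|_{b}^{2}-2\eps kb|B\bar{m}|^{2}+b|\bar{r}|^{2}\right\}\\
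=\ip{g^{n}}{\bar{m}}+\ip{g^{n}}{2\eps\bar{s}+R\bar{r}}-a(\bar{m},R\bar{r})+k\ip{\bar{y}}{RB\bar{m}} .
\end{multline*}
The term in braces is at least $(1-2k\eps)D$. By (\ref{gb}) and (\ref{close}), $|g^n|$ and $|\bar y|$ are at most $CD^{1/2}$. So the first term on the right is at most $\frac18D+C|\bar{m}|^{2}$. The others are at most $C\eta D$, because
\[
\eps|\bar s|+|\bar r|+|B\bar m|\leq C\eta D^{1/2}.
\]
For small $\eta$ we obtain
\begin{equation}\label{pre}
\cH'+\tfrac34D\leq C|\bar{m}|^{2}.
\end{equation}
Since $\cH$ is a positive quadratic form, (\ref{equiv}) and (\ref{inc}) give, for small $\eps$,
\[
\cH^{n+1}\leq\tfrac65\cH(\bar{\xi})+6\cH(\tau\xi'/2)\leq C|\bar{m}|^{2}+\Big(C\eps+\frac{3}{2k}\Big)D\leq C|\bar{m}|^{2}+\frac{2}{k}D .
\]
Multiply this by $k/4$, add it to (\ref{pre}), and use $k/4\geq\kappa/5$. This proves (\ref{energy}). Finally, $|\bar m|^2\leq C(\cH^n+\cH^{n+1})$ and $\tau\leq\eps$ is small, so (\ref{energy}) implies (\ref{growth}).
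\end{proof}

We record the relation of $\cH$ to the original variables. When $u^{-1}=u^0$ we have $s^0=0$, $m^0=e^0$ and $br^0=\pi^0-(\beta+\alpha^2)Be^0$. For every $n$,
\[
e^n=m^n+\frac{\tau}{2}s^n,\qquad\pi^n=br^n-\frac{kb\tau^2}{4}Bs^n+(\beta+\alpha^2)Be^n .
\]
With $\tau^2A_b\leq\eps I$ these give
\begin{equation}\label{back}
\cH^{0}\leq C\Theta,\qquad\|\nabla e^{n}\|^{2}+\beta^{-1}|\pi^{n}|^{2}\leq C\eps^{-1}\cH^{n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
It remains to cancel the right side of (\ref{energy}). We do so with the Lyapunov operator of the incompressible linearization. Let $\Pi$ be the $\ip{\cdot}{\cdot}$-orthogonal projection onto $V_{h}$. Define the symmetric nonnegative operator $G$ on $X_h$, with range in $V_h$, by
\[
\ip{Gw}{z}=2\int_{0}^{\infty}e^{2\sigma t}\ip{e^{-tL_{h}}\Pi w}{e^{-tL_{h}}\Pi z}\,dt .
\]
Integrating the derivative of $e^{2\sigma t}|e^{-tL_h}v|^2$ gives
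\begin{equation}\label{lyap}
a(v,Gv)+j_h(v,Gv)=\sigma\ip{Gv}{v}+|v|^{2}\qquad\text{for }v\in V_{h}.
\end{equation}
By (\ref{K}), $|\ip{Gw}{z}|\leq2K\|w\|_{\ast}\|z\|_{\ast}$. The choice $z=AGw$ has $\|z\|_*=\|Gw\|_A$, so
\begin{equation}\label{Gb}
\|Gw\|_{A}\leq2K\|w\|_*\leq CK|w| .
\end{equation}

Test the first equation of (\ref{mid}) with $\varphi=G\bar{y}\in V_{h}$. All terms with $B^*$ vanish. By (\ref{g}), with $e=e^n$,
\begin{multline}\label{test}
\tfrac12\ip{Gy}{y}'+a(\bar{m},\varphi)+j_h(e,\varphi)\\
=-\big(\Gamma(\chi(U_{h}+e)-U_{h},\nabla e)+\Gamma(\chi(U_{h}+e)-U_{h}-e,\nabla U_{h}),\varphi\big).
\end{multline}
Pointwise, $\chi(U_h+e)-U_h$ is bounded by a multiple of the length of $e$. The difference $\chi(U_h+e)-U_h-e$ obeys the same bound and vanishes where $e$ is small, so it is bounded by a multiple of the squared length. By H\"older's inequality, (\ref{close}) and (\ref{Gb}), the right side of (\ref{test}) is at most
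\[
C\big(\|e\|_{L^{3}}\|\nabla e\|+\|e\|_{L^{6}}^{2}\|\nabla U_{h}\|\big)\|\varphi\|_{L^{6}}\leq CK|\bar{y}|\,D .
\]

Put $v=\bar{m}-RB\bar{m}\in V_{h}$. Then $\|v\|_A\leq CD^{1/2}$, and (\ref{close}) gives
\[
\|\bar{m}-v\|_{A}+|e-v|+|\bar{y}-v|+|y^{n+1}-v|\leq C\eta D^{1/2}.
\]
Split
\begin{align*}
a(\bar{m},\varphi)+j_h(e,\varphi)={}&(a+j_h)(v,Gv)+(a+j_h)(v,G(\bar{y}-v))\\
&+a(\bar{m}-v,\varphi)+j_h(e-v,\varphi).
\end{align*}
By (\ref{jh}) and (\ref{Gb}), each of the last three terms is at most $CK\eta D$ in modulus. The first term is given by (\ref{lyap}). With a further error $CK\eta D$, we may replace $\ip{Gv}{v}$ there by $\ip{Gy^{n+1}}{y^{n+1}}$, and $|v|^2$ by $|\bar m|^2$. Thus
\[
\ip{Gy}{y}'+2\sigma\ip{Gy^{n+1}}{y^{n+1}}+2|\bar{m}|^{2}\leq CK(\eta+|\bar{y}|)D .
\]

Let $\Phi=\cH+C_{0}\ip{Gy}{y}$, so that $\cH\leq\Phi\leq CK\cH$. Multiply the last inequality by $C_0$ and add (\ref{energy}). Since $2\sigma\leq\kappa/5$, and $|\bar y|^2\leq C\cH^n$ by (\ref{growth}), we get
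\[
\Phi'+2\sigma\Phi^{n+1}+\Big\{\tfrac14-CK\big(\eta+(\Phi^{n})^{1/2}\big)\Big\}D\leq0 .
\]
The term in braces is positive if $K\eta$ and $K^{2}\Phi^{n}$ are small enough. In that case $\Phi^{n+1}\leq\Phi^{n}/(1+2\sigma\tau)$, so the smallness persists. By induction, for any index $n_0$,
\begin{equation}\label{restart}
\cH^{n_0}\leq cK^{-3}\quad\Longrightarrow\quad\cH^{n}\leq CK(1+2\sigma\tau)^{-(n-n_0)}\cH^{n_0}\ \text{ for }n\geq n_0 .
\end{equation}
Taking $n_0=0$ and using (\ref{back}) finishes the proof.
\end{proof}

Both parts of Theorem \ref{T2} use the following fact. Each $\varphi\in V$ is an $H^{1}$ limit of fields $\varphi_{h}\in V_{h}$. Indeed, take $v_h\to\varphi$ by (F4) and put $\varphi_h=v_h-RBv_h$.

\begin{proof}[Proof of Theorem \ref{T2}(a)]
We claim that there is $C_2$ such that, for small $h$,
\begin{equation}\label{res}
|v|\leq C_2\|(\lambda+L_{h})v\|_{\ast}\qquad\text{for complex }v\in V_{h}\text{ and }\operatorname{Re}\lambda\geq-\sigma .
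\end{equation}
If not, then along some sequence $h\to0$ there are $\lambda_h$ with $\operatorname{Re}\lambda_h\geq-\sigma$ and $v_h$ with $|v_{h}|=1$, such that $\|(\lambda_{h}+L_{h})v_{h}\|_{\ast}\to0$. Testing with $v_h$ and using (\ref{jh}) gives
\[
\big|\lambda_{h}+\|v_{h}\|_{A}^{2}\big|\leq C\|v_{h}\|_{A}.
\]
The real part bounds $\|v_h\|_A$, and then $\lambda_{h}$ is bounded. Along a subsequence, $\lambda_h\to\lambda$, and $v_{h}\to v$ weakly in $H^{1}$ and strongly in $L^{2}$. By (F3) and (F4), $\|v\|=1$ and $v\in V$. Testing with $\varphi_h$ and using (U) shows that $\lambda$ and $v$ satisfy (\ref{eig}). This contradicts $\operatorname{Re}\lambda\geq-\sigma>-\sigma_{0}$, and (\ref{res}) follows.

In particular, all eigenvalues of $-L_h$ have real part below $-\sigma$. Write $L_{h}=A_{0}+J$, where $A_{0}$ and $J$ are the operators of $a$ and $j_h$ on $V_h$. For $\lambda=-\sigma+i\omega$,
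\[
(\lambda+L_{h})^{-1}=\big[I-(\lambda+L_{h})^{-1}(J-\sigma)\big](i\omega+A_{0})^{-1}.
\]
By (\ref{jh}), $\|(J-\sigma)w\|_*\leq C|w|$. So by (\ref{res}) the operator in brackets has norm at most some $C_3$, independent of $h$ and $\omega$. Plancherel's theorem gives
\[
\int_{0}^{\infty}e^{2\sigma t}|e^{-tL_{h}}z|^{2}dt\leq\frac{C_3^2}{2\pi}\int_{\mathbb{R}}|(i\omega+A_{0})^{-1}z|^{2}d\omega=\frac{C_3^2}{2}\|z\|_{\ast}^{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
By part (a) and (\ref{restart}), there is $\delta_1>0$ such that the desired decay begins as soon as $\cH^n\leq\delta_1$. This holds uniformly for small $\eps$, $1/\beta$ and $h$. By (\ref{growth}) and (\ref{back}), it is enough to find $T$ such that $\cH^{\lceil T/\tau\rceil}\leq\delta_{1}$ whenever $\eps$, $1/\beta$, $h$ and $\|u^0-u_0\|$ are small enough.

Consider any sequence of iterations along which these four quantities tend to zero, with $\Theta\leq\Theta_0$ and (\ref{cfl}). We omit the index of the sequence. Let $e(t)=e^{n}$ for $n\tau\leq t<(n+1)\tau$. We show that, for every $T$,
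\begin{equation}\label{conv}
e\to u-U\quad\text{in }L^{2}(0,T;L^{2}).
\end{equation}

By Lemma \ref{L}, $\cH^n$ and $\tau\sum D^n$ are bounded on bounded time intervals. By (\ref{close}), $e$ is bounded in $L^{2}(0,T;H_{0}^{1})$ and $Be\to0$ in $L^{2}(0,T;L^{2})$. The step functions built from $\bar m$ and from $y^n$ differ from $e$ by terms that tend to zero in $L^{2}(0,T;L^{2})$.

Let $\varphi\in V$ be smooth with compact support, and let $\psi(t)$ be the piecewise linear interpolant of $\ip{y^{n}}{\varphi_{h}}$. By (\ref{mid}),
\begin{equation}\label{weak}
\psi'=\ip{g^{n}}{\varphi_{h}}-a(\bar{m},\varphi_{h}),\qquad\psi(0)=\ip{e^{0}}{\varphi_{h}}\to(u_{0}-U,\varphi).
\end{equation}
Here we used $s^0=0$, $B\varphi_h=0$ and (F3). By (\ref{gb}), $\psi$ is bounded in $H^{1}(0,T)$. Also $\psi-(e,\varphi)\to0$ in $L^2(0,T)$, by (F3). Hence $(e,\varphi)$ is precompact in $L^{2}(0,T)$.

For $\phi\in H^{1}(\Omega)$ choose $q_{h}\in Q_h$ with $q_h\to\phi$ in $L^2$ modulo constants. Then
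\[
(e,\nabla\phi)=\ip{Be}{q_{h}}-(\nabla\cdot e,\phi-q_{h})\to0\quad\text{in }L^{2}(0,T).
\]
The fields $\varphi$ and $\nabla\phi$ span a dense subspace of $L^{2}(\Omega)^{d}$. So along a subsequence, $(e,w)$ converges in $L^2(0,T)$ for every $w\in L^2(\Omega)^d$. Since $H_{0}^{1}$ is compact in $L^{2}$, for each $\zeta>0$ there is an orthogonal projection $\Pi_\zeta$ of finite rank in $L^2$ with $\|v-\Pi_\zeta v\|\leq\zeta\|\nabla v\|$ on $H_0^1$. Therefore $e$ converges, strongly in $L^{2}(0,T;L^{2})$ and weakly in $L^{2}(0,T;H^{1}_0)$, to some $z\in L^{2}(0,T;V)$.

Because $\chi$ is bounded and Lipschitz, $\chi(U_h+e)\to\chi(U+z)$ in $L^2(0,T;L^2)$, and we can pass to the limit in (\ref{weak}). This gives $z(0)=u_0-U$ and
\[
\frac{d}{dt}(z,\varphi)+a(z,\varphi)+\big(\Gamma(\chi(U+z),\nabla(U+z))-\Gamma(U,\nabla U),\varphi\big)=0 .
\]
The function $u-U$ solves the same problem, since $\chi(u)=u$. The nonlinear terms lie in $L^2(0,T;L^2)$, so we may test the equation for $w=z-(u-U)$ with $w$:
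\begin{align*}
\frac12\frac{d}{dt}\|w\|^{2}+\nu\|\nabla w\|^{2}&\leq C\|\nabla w\|\|w\|+C\|\nabla u\|\|w\|_{L^{4}}^{2}\\
&\leq\nu\|\nabla w\|^{2}+C(1+\|\nabla u\|^{4})\|w\|^{2}.
\end{align*}
Gronwall's lemma gives $w=0$. The limit is thus the same for all subsequences, which proves (\ref{conv}).

Summing (\ref{energy}) and using (\ref{conv}) now gives
\[
\limsup\cH^{\lceil T/\tau\rceil}\leq C\Theta_{0}e^{-\kappa T/5}+C\int_{0}^{T}e^{-\kappa(T-t)/5}\|u(t)-U\|^{2}dt,
\]
with $C$ independent of $T$ and of the sequence. The right side tends to zero as $T\to\infty$. Fix $T$ so that it is less than $\delta_{1}$. If the required thresholds did not exist, there would be a sequence with $\cH^{\lceil T/\tau\rceil}>\delta_1$ throughout, a contradiction.
\end{proof}

\section{Unstable solutions}

At high Reynolds numbers the steady solution of interest is often unstable. We embed it in a larger system for which it is stable. Add a second velocity $w\in X_h$ with its own pressure, and define $F^{\dagger}(u,w)\in X_h$ by
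\[
\ip{F^{\dagger}(u,w)}{v}=a(w,v)+\Big(\sum_{i=1}^{d}\chi(w)_{i}\nabla u_{i}-\chi(u)\cdot\nabla w,\ v\Big).
\]
The \emph{doubled iteration} is (\ref{op}) for the pair $(u,w)$ and the pair of pressures. The operator $B$ acts on each velocity, and $F$ is replaced by
\begin{equation}\label{double}
(u,w)\mapsto\Big(F^{\dagger}(u,w),\ \tfrac52Aw-F(u)\Big).
\end{equation}
It is again explicit. It has a fixed point with velocities $(U_{h},0)$ and pressures $(0,-P_{h})$. In this section, $e^n$, $\pi^n$ and $\Theta$ refer to the pairs and to this fixed point.

\begin{theorem}\label{T3}
Assume (F1)--(F4) and (U), let $U$ be nonsingular, and fix $\kappa>0$. There are positive $\sigma,\eps_{0},\beta_{0},h_{0},\delta,C_1$ with the following property. If (\ref{param}) and (\ref{cfl}) hold, $\eps\leq\eps_{0}$, $\beta\geq\beta_{0}$, $h\leq h_{0}$ and $\Theta\leq\delta$, then the doubled iteration satisfies
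\[
\|\nabla e^{n}\|^{2}+\beta^{-1}|\pi^{n}|^{2}\leq C_1\eps^{-1}(1+2\sigma\tau)^{-n}\,\Theta\qquad\text{for all }n\geq0 .
\]
\end{theorem}

\begin{proof}
The viscous part of (\ref{double}) has the matrix
\[
\nu\begin{pmatrix}0&1\\-1&5/2\end{pmatrix},
\]
with eigenvalues $\nu/2$ and $2\nu$. Take $2u-w$ and $u-2w$ as new velocities, and form the same combinations of the pressures and of the equations. The viscous part becomes diagonal, with viscosities $\nu/2$ and $2\nu$. The momentum term, the pressure term and Step 2 keep their form, since they act on both fields in the same way.

The remaining terms are bilinear in the truncated pair and the gradient of the pair. In the new variables the truncation is still bounded, Lipschitz, and the identity within a fixed distance of the values of the fixed point. So Theorems \ref{T1} and \ref{T2}(a) apply, provided that $(U,0)$ is stable with a positive gap.

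Eigenvalues are not affected by the change of variables. For complex $v,\varphi\in V$ put
\[
\ell(v,\varphi)=a(v,\varphi)+(U\cdot\nabla v+v\cdot\nabla U,\varphi).
\]
Since $\nabla\cdot U=0$, an integration by parts shows that the eigenvalue problem at $(U,0)$ is
\[
\lambda(v,\varphi)+\overline{\ell(\varphi,w)}=0,\qquad\lambda(w,\tilde\varphi)+\tfrac52a(w,\tilde\varphi)-\ell(v,\tilde\varphi)=0,
\]
for all $\varphi,\tilde\varphi\in V$. Take $\varphi=v$ and $\tilde\varphi=w$, add, and take real parts:
\[
\operatorname{Re}\lambda\,\big(\|v\|^{2}+\|w\|^{2}\big)+\tfrac52\nu\|\nabla w\|^{2}=0 .
\]
If $\operatorname{Re}\lambda\geq0$, then $w=0$. The second equation then gives $\ell(v,\cdot)=0$, so $v=0$ by nonsingularity. Thus every eigenvalue has negative real part.

In the diagonal variables the operator is a coercive symmetric operator plus a first order term. It therefore has compact resolvent, and its eigenvalues are discrete. The test used for (\ref{res}) shows that those with $\operatorname{Re}\lambda\geq-1$ lie in a bounded set, so they are finite in number. Hence there is a gap $\sigma_0>0$. Any $0<\sigma<\min\{\sigma_0,\kappa/10\}$ gives the result.
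\end{proof}

\section{Lower bounds}

Call an iteration \emph{local} if there is a constant $C_\ast$ with the following property. Starting from zero, its $n$th velocity iterate on a ball of radius $r$ depends only on the force in the concentric ball of radius $r+C_\ast nh$. With diagonal mass matrices, (\ref{op}) and the doubled iteration are local.

\begin{proposition}
Let $u_b=0$. There are a smooth force $f$ and $c_1,r>0$ such that (\ref{NSE}) has a unique, stable solution for each of the forces $0$ and $f$, and the following holds. For any local iteration and any $n\leq r/(C_\ast h)$, the $L^2$ distance from the $n$th iterate to the solution is at least $c_1$ for one of the two forces.
\end{proposition}

\begin{proof}
Take a smooth, divergence free field $W$ with compact support in $\Omega$ that equals a nonzero constant on a ball $\mathcal B_{2r}$. Put $f=-\nu\triangle W+W\cdot\nabla W$. If $W$ is scaled to be small, the usual energy estimate shows that it is the unique solution and is stable. Since $f=0$ on $\mathcal B_{2r}$, the iterates for the two forces agree on $\mathcal B_r$ when $n\leq r/(C_\ast h)$. So one of the two errors is at least $\frac12\|W\|_{L^{2}(\mathcal B_{r})}$.
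\end{proof}

We next consider the first order Richardson step proposed in \cite{CL24}. Let $\lambda_{1}$ be the smallest eigenvalue of the discrete Stokes operator $A_0$ on $V_h$. Let $\lambda_{\max}$ be the largest eigenvalue of $A$ on $X_h$. For standard elements, $\lambda_{\max}/\lambda_{1}\geq ch^{-2}$ when $h$ is small.

\begin{proposition}
Consider (\ref{op}) for the Stokes problem with $\gamma=0$ and arbitrary $\rho>0$, $\alpha>0$, $\beta\geq0$. Suppose that it converges for all initial guesses. If $\pi^0=0$ and $e^0$ is an eigenvector of $A_0$ for $\lambda_1$, then
\[
\sum_{n=0}^{\infty}|e^{n}|\geq\frac{\lambda_{\max}}{2\lambda_{1}}\,|e^{0}| .
\]
\end{proposition}

\begin{proof}
For real $z$ consider the symmetric operator
\[
S(z)=(z-1)^{2}I+\rho(z-1)(A+\beta B^{\ast}B)+\rho\alpha^{2}zB^{\ast}B .
\]
Suppose that $S(z)v=0$ with $v\neq0$ and $z\leq-1$. Then
\[
e^{n}=z^{n}v,\qquad\pi^{n}=z^{n}\Big(\beta+\frac{\alpha^{2}z}{z-1}\Big)Bv
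\]
solve the error equations and do not decay. So $S(z)$ is invertible for $z\le-1$. It is positive definite for large negative $z$, hence also for $z=-1$. This gives $\rho\lambda_{\max}<2$.

A convergent linear iteration in finite dimensions converges geometrically, so $\Sigma=\sum_n e^{n}$ exists. Summing Step 2 over $n$ gives $B\Sigma=0$. Summing Step 1 and projecting onto $V_h$ gives $\rho A_{0}\Sigma=e^{0}$. Thus $\Sigma=e^{0}/(\rho\lambda_{1})$, and the claim follows.
\end{proof}

For the same initial error, (\ref{rate}) bounds this sum by $Ch^{-1}|e^0|$ when the second order step is used with fixed $\eps,\beta$ and $\tau$ of order $h$.

\section{Conclusion}

With a first order Richardson step, no $\beta\geq0$ removes the $h^{-2}$ cost for the Stokes problem. With a second order step and truncated convection, the Ramshaw-Mesina update gives an explicit solver for the steady Navier-Stokes equations whose step count has the optimal order $h^{-1}$. Under the regularity assumption (U), it converges at any Reynolds number to every stable solution, and its doubled form converges locally to every nonsingular one.

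The proof uses a large $\beta$ to keep the divergence small, and it does not decide whether $\beta=0$ would suffice. The constants depend on the Reynolds number and on $K_h(\sigma)$, and we have not optimized them. No computations are reported here. A rule for choosing $\eps$ and $\beta$ without knowing $K_h(\sigma)$ is the natural next question.

\begin{thebibliography}{99}

\bibitem{B72} J. Baumgarte, Stabilization of constraints and integrals of motion in dynamical systems, Comput. Methods Appl. Mech. Engrg. 1 (1972) 1--16.

\bibitem{BNP04} Y. Brenier, R. Natalini, M. Puel, On a relaxation approximation of the incompressible Navier-Stokes equations, Proc. Amer. Math. Soc. 132 (2004) 1021--1028.

\bibitem{BPGPP} M.O. Bristeau, O. Pironneau, R. Glowinski, J. P\'eriaux, P. Perrier, On the numerical solution of nonlinear problems in fluid dynamics by least squares and finite element methods (I), Comput. Methods Appl. Mech. Engrg. 17/18 (1979) 619--657.

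\bibitem{CHS17} P. Chen, J. Huang, H. Sheng, Solving steady incompressible Navier-Stokes equations by the Arrow-Hurwicz method, J. Comput. Appl. Math. 311 (2017) 100--114.

\bibitem{CL24} A. \c{C}{\i}b{\i}k, W. Layton, Convergence of a Ramshaw-Mesina iteration, arXiv:2403.04702 (2024).

\bibitem{CSL24} A. \c{C}{\i}b{\i}k, F. Siddiqua, W. Layton, The Ramshaw-Mesina hybrid algorithm applied to the Navier Stokes equations, arXiv:2404.11755 (2024).

\bibitem{EAT26} S. Ergen, M. A\u{g}g\"ul, M. T\"urky{\i}lmazo\u{g}lu, Accelerating the improved Arrow-Hurwicz iteration via the Anderson algorithm for steady-state Navier-Stokes equations, arXiv:2609.01288 (2026).

\bibitem{F16} M. Farazmand, An adjoint-based approach for finding invariant solutions of Navier-Stokes equations, J. Fluid Mech. 795 (2016) 278--312.

\bibitem{FFR26} V.L. Fisher, J.C. Franklin, L.G. Rebholz, Continuous-data-assimilation-enabled fast and robust convergence of an Uzawa-based solver for Navier-Stokes equations with large Reynolds number, arXiv:2603.22534 (2026).

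\bibitem{F50} S.P. Frankel, Convergence rates of iterative treatments of partial differential equations, Math. Tables Aids Comput. 4 (1950) 65--75.

\bibitem{GRVZ} P.G. Geredeli, L.G. Rebholz, D. Vargun, A. Zytoon, Improved convergence of the Arrow-Hurwicz iteration for the Navier-Stokes equation via grad-div stabilization and Anderson acceleration, arXiv:2203.01534 (2022).

\bibitem{GR86} V. Girault, P.-A. Raviart, Finite Element Methods for Navier-Stokes Equations, Springer, Berlin, 1986.

\bibitem{HRYZ} Q. Huang, C. Rohde, W.-A. Yong, R. Zhang, A hyperbolic relaxation system of the incompressible Navier-Stokes equations with artificial compressibility, arXiv:2411.15575 (2024).

\bibitem{KNT18} Y. Kagei, T. Nishida, Y. Teramoto, On the spectrum for the artificial compressible system, J. Differential Equations 264 (2018) 897--928.

\bibitem{N07} H. Nishikawa, A first-order system approach for diffusion equation. I: Second-order residual-distribution schemes, J. Comput. Phys. 227 (2007) 315--352.

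\bibitem{RM91} J.D. Ramshaw, G.L. Mesina, A hybrid penalty-pseudocompressibility method for transient incompressible fluid flow, Comput. Fluids 20 (1991) 165--175.

\bibitem{RM90} J.D. Ramshaw, V.A. Mousseau, Accelerated artificial compressibility method for steady-state incompressible flow calculations, Comput. Fluids 18 (1990) 361--367.

\bibitem{R22} L. R\"ass, I. Utkin, T. Duretz, S. Omlin, Y.Y. Podladchikov, Assessing the robustness and scalability of the accelerated pseudo-transient method, Geosci. Model Dev. 15 (2022) 5757--5786.

\bibitem{T77} R. Temam, Navier-Stokes Equations: Theory and Numerical Analysis, North-Holland, Amsterdam, 1977.

\end{thebibliography}

\end{document}
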